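\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\qed}{\hfill $\Box$}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent #1.\ }
\newcommand{\refset}{\par\noindent\hangindent=10pt\hangafter=1}
\begin{document}

\begin{center}
{\Large Discreteness and Crystallization}\\
{\Large of Minimum Information Priors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Summary}
\end{center}

Akaike's minimum information priors maximize the mutual information between $N$ observed trials and $M$ future trials.
This quantity is the reference prior criterion minus the latent information.
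The usual asymptotic expansion suggests that the Jeffreys prior is optimal, and it is shown that this is false.
For every compact submodel of a multinomial model, every maximizer has finite support.
When $N$ and $M$ are comparable, the number of atoms is of the order of a Hellinger packing number.
For regular models of dimension $d$, the maximum is determined up to $o(1)$ in terms of a constant that depends only on $d$ and $N/M$.
The maximizers converge weakly to the Jeffreys prior, but the Jeffreys prior itself falls short, by about half a bit per parameter when $N=M$ and $d$ is large.
When first the sample sizes and then their ratio tend to infinity, the local structure of the maximizers solves a packing problem.
For $d=1$, $8$, and $24$, it is proved to be the integer lattice, the $E_8$ lattice, and the Leech lattice, respectively, whatever the model.

\section{\normalsize Introduction}

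We study the priors under which observed data and future observables share as much information as possible.

Let $\{p_\theta \mid \theta\in\Theta\}$ be a compact set of probability vectors on $k$ symbols, where $\theta$ is identified with $p_\theta$.
Given $\theta$, the data $x$ and the future observable $y$ are independent multinomial count vectors with $N$ and $M$ trials.
Priors are denoted by $w$, and the letter $\pi$ is kept for the number.
Mutual information under $w$ is written as $I_{x,y}(w)$, $I_{\theta,y}(w)$, and so on.
By conditional independence,
\begin{equation}
I_{x,y}(w)=I_{\theta,y}(w)-I_{\theta,y|x}(w)=I_{\theta,x}(w)+I_{\theta,y}(w)-I_{\theta,(x,y)}(w). \label{basic}
\end{equation}
The reference prior of Bernardo (1979) is obtained by maximizing $I_{\theta,y}$.
The latent information prior of Komaki (2011) maximizes $I_{\theta,y|x}$, which is the Bayes risk of the Bayesian predictive density, and it leads to minimax prediction.
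A prior maximizing $I_{x,y}$ was called a minimum information prior by Akaike (1983).
Such a prior exists because $I_{x,y}$ is weakly continuous.
By symmetry, we assume $N\ge M\ge1$.

For a regular model of dimension $d$, let $g(\theta)$ be the Fisher information matrix, let $V=\int\sqrt{\det g}\,\dd\theta$, and let $J=V^{-1}\sqrt{\det g}\,\dd\theta$ be the Jeffreys prior.
For a fixed smooth prior, \eqref{basic} and the expansion of Clarke and Barron (1994) give
\begin{equation}
I_{x,y}(w)=C_M-\frac d2\log\Bigl(1+\frac MN\Bigr)-D(w\|J)+o(1),\qquad
C_M:=\frac d2\log\frac{M}{2\pi e}+\log V, \label{smooth}
\end{equation}
where $D$ is the Kullback--Leibler divergence.
This points to $J$ as the asymptotic solution.
However, unlike the other two criteria, $I_{x,y}$ is not concave, and the maximization cannot be exchanged with the limit.

First, we prove, without any regularity condition, that every minimum information prior has finite support, and we determine the order of the number of atoms.
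In regular models it is $M^{d/2}$ when $N/M$ is bounded.

Next, for regular models and $N/M\to r$, we prove that
\[
\max_w I_{x,y}(w)=C_M-\Delta_d(r)+o(1),\qquad \Delta_d(r)<\frac d2\log\Bigl(1+\frac1r\Bigr),
\]
where $\Delta_d(r)$ does not depend on the model.
For $N=M$, we obtain $\Delta_d(1)\sim\sqrt{d/\pi}$ as $d\to\infty$, in place of the value $(d/2)\log2$ in \eqref{smooth}.

Finally, we show that $\log\Delta_d(r)\sim-\pi\gamma_d\sqrt{r/2}$ as $r\to\infty$, where $\gamma_d$ is the value of a packing problem, and that minimum information priors locally approach its solutions.
For $d=1,8,24$, the solution is unique up to isometry.
Then, around a typical point, the prior approaches equal masses on a copy of $\Z$, $E_8$, or the Leech lattice, with the unit of length $\{32\pi^2/(NM)\}^{1/4}$ in the Fisher metric.

Several earlier studies are closely related.
Akaike (1983) considered finite parameter spaces with $x$ and $y$ identically distributed, and gave numerical examples.
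Komaki (2011) described Akaike's prior as the ``best case'' counterpart of the latent information prior, and asked for asymptotic theory beyond the setting $N=0$, $M\to\infty$.
These remarks are our starting point.
For the asymptotics of the worst case, see Sweeting, Datta, and Ghosh (2006) and Komaki (2012).
For fixed priors, $I_{x,y}$ is the predictive information of Bialek, Nemenman, and Tishby (2001).
We know of no earlier asymptotic result on its maximizers.
Maximizers of $I_{\theta,y}$ can also be discrete; see Berger, Bernardo, and Mendoza (1989) and Abbott and Machta (2019).
In that problem, however, the gain over the Jeffreys prior vanishes in the limit.

Some of our tools come from coding and from geometry.
The random prior in Theorem~3 is a random code at the critical density of Poltyrev (1994), and the fluctuation behind $\sqrt{d/\pi}$ is the one studied by Ingber, Zamir, and Feder (2013).
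Lattices that look flat at one noise level and are decodable at another are used in wiretap coding; see Ling et al.\ (2014).
Lemma~5 rests on the functions of Viazovska (2017) and Cohn et al.\ (2017).
Its proof adapts the uniqueness argument of Cohn and Elkies (2003), using a function together with its Fourier transform as in Cohn and Gon\c{c}alves (2019).

Section 2 treats discreteness.
Section 3 evaluates the maximum.
Section 4 proves crystallization.
Section 5 contains examples and discussions.

\section{\normalsize Discreteness of minimum information priors}

In this section, $\Theta$ is an arbitrary compact submodel and $M\le N\le r_0M$.
The letter $K$ stands for positive constants depending only on $k$ and $r_0$.

Let $h(p,q)=|\sqrt p-\sqrt q|$ be the Hellinger distance.
We use the elementary bounds $D(p\|q)\ge h^2(p,q)$ and $\E_\theta h^2(x/N,p_\theta)\le k/N$.
Let $\{\theta_1,\dots,\theta_{\mathcal N}\}$ be a largest subset of $\Theta$ whose pairwise Hellinger distances are at least $M^{-1/2}$.

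If $c$ is a function of $\theta$ with finitely many values, the chain rule gives $I_{x,y}=I_{x,y|c}+I_{c,y}-I_{c,y|x}$.
Hence, with $H$ denoting entropy,
\begin{equation}
H(c)+I_{x,y|c}-H(c|x)-H(c|y)\le I_{x,y}\le H(c)+I_{x,y|c}. \label{cell}
\end{equation}

The statistic $t=x+y$ is sufficient, and $p(x|t)$ is a hypergeometric probability that does not involve $\theta$.

\head{Lemma 1}
We have $\displaystyle\sum_x\sup_{\theta\in\Theta}\sum_y p(y|\theta)\,p(x\,|\,t=x+y)\le K\mathcal N$.

\head{Proof}
For a count vector $z$ with $n$ trials, put $\lambda_n(z)=\sqrt n\prod_i(1+z_i)^{-1/2}$.
By Stirling's formula, the multinomial probability of $z$ under $p$ lies within constant factors of $\lambda_n(z)e^{-nD(z/n\|p)}$.
For each $a>0$,
\begin{equation}
\sup_{n,p}\sum_z\lambda_n(z)e^{-anh^2(z/n,p)}<\infty. \label{sum}
\end{equation}
Indeed, some coordinate satisfies $z_j\ge n/k$.
It cancels the factor $\sqrt n$ and is determined by the other coordinates.
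The sum over each of those is at most $\sup_{b\ge0}\sum_{m\ge0}(1+m)^{-1/2}e^{-a(\sqrt m-b)^2}<\infty$.

Put $s=Mh^2(x/N,y/M)$.
Write $p(x|t)$ as a ratio of multinomial probabilities under $p=t/(N+M)$.
Since $Nh^2(x/N,p)+Mh^2(y/M,p)\ge s/2$ and $x_i\le2r_0(y_i+s)$,
\[
p(x|t)\le K\lambda_N(x)\prod_i\Bigl(1+\frac{x_i}{1+y_i}\Bigr)^{1/2}e^{-s/2}\le K\lambda_N(x)e^{-s/4}.
\]
The triangle inequality then gives
\[
p(y|\theta)p(x|t)\le K\lambda_N(x)e^{-Mh^2(x/N,p_\theta)/8}\;\lambda_M(y)e^{-3Mh^2(y/M,p_\theta)/4}.
\]
We sum over $y$ by \eqref{sum}.
Every $\theta$ is within $M^{-1/2}$ of some $\theta_j$, so that
\[
\sup_\theta e^{-Mh^2(x/N,p_\theta)/8}\le K\sum_{j=1}^{\mathcal N}e^{-Mh^2(x/N,p_{\theta_j})/16}.
\]
Summing over $x$ by \eqref{sum} completes the proof. \qed

\head{Theorem 1}
Every minimum information prior has finite support, and its number $n$ of atoms satisfies $\mathcal N/K\le n\le K\mathcal N$.

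\head{Proof}
Let $w$ be a maximizer with support $S$.
Expectations and $L^2$ norms refer to the joint law under $w$.
For a bounded function $\varphi(\theta)$ with $\E\varphi=0$, the prior $(1+\ep\varphi)w$ multiplies the probability of $x$ by $1+\ep\E[\varphi|x]$.
Thus the second derivative of $H(x)$ at $\ep=0$ is $-\|\E[\varphi|x]\|^2$, and similarly for $H(y)$ and $H(x,y)$.
Since $I_{x,y}=H(x)+H(y)-H(x,y)$ is maximal at $\ep=0$ and $\E[\varphi|x,y]=\E[\varphi|t]$,
\begin{equation}
\|\E[\varphi|t]\|^2\le\|\E[\varphi|x]\|^2+\|\E[\varphi|y]\|^2\le2\|\E[\varphi|x]\|^2. \label{second}
\end{equation}
The last step holds because $M$ trials can be obtained by discarding some of $N$ trials.
Adding a constant to $\varphi$ preserves \eqref{second}, so it holds for all bounded $\varphi$.

Let $\mathcal F_m$ be the space of restrictions to $S$ of polynomials in $p_\theta$ of degree at most $m$.
It is spanned by the multinomial probabilities with $m$ trials.
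If $\varphi\in\mathcal F_{N+M}$ is orthogonal to $\mathcal F_N$ in $L^2(w)$, then $\E[\varphi|x]=0$.
By \eqref{second}, $\E[\varphi|t]=0$, so $\varphi$ is orthogonal to $\mathcal F_{N+M}$ and vanishes on $S$.
Hence $\mathcal F_N=\mathcal F_{N+1}=\mathcal F_{N+M}$.
It follows that $\mathcal F_N$ is closed under multiplication by coordinates and contains all polynomials.
Polynomials interpolate arbitrary values on finite sets.
Therefore $S$ has exactly $n=\dim\mathcal F_N$ points, and $\varphi\mapsto\E[\varphi|t]$ is injective on functions on $S$.

Consider the operator $Tf=\E[f(t)|x]$.
By \eqref{second}, $\|Tf\|^2\ge\|f\|^2/2$ on the $n$-dimensional space of functions $f=\E[\varphi|t]$.
Computing the Hilbert--Schmidt norm with normalized indicators of the values of $t$, we obtain
\[
\frac n2\le\|T\|_{\rm HS}^2=\sum_{x,t}p_w(t|x)p(x|t)\le\sum_x\sup_\theta\sum_yp(y|\theta)p(x\,|\,t=x+y)\le K\mathcal N .
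\]

For the lower bound, consider the uniform prior on $\theta_1,\dots,\theta_{\mathcal N}$.
The points $\sqrt{Mp_{\theta_j}}$ are $1$-separated in $\R^k$, so $\sum_je^{-Mh^2(p,p_{\theta_j})}\le K$ for every $p$.
The Gibbs inequality gives $H(\theta|y)\le M\E h^2(y/M,p_\theta)+\log K\le k+\log K$, and likewise for $H(\theta|x)$.
By \eqref{cell} with $c=\theta$, the maximum of $I_{x,y}$ is at least $\log\mathcal N-K$.
It is at most $\log n$. \qed

\section{\normalsize The maximum of the mutual information}

In the rest of the paper, the model is parametrized so that the following conditions hold.

\head{Assumption 1}
$\Theta\subset\R^d$ is compact, its interior is nonempty, and its boundary has Lebesgue measure zero.

\head{Assumption 2}
The map $\theta\mapsto\sqrt{p_\theta}$ is injective on $\Theta$ and extends to an $\R^k$-valued $C^1$ map of rank $d$ on a neighborhood of $\Theta$.
In the interior of $\Theta$, all coordinates of $p_\theta$ are positive.

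\vspace{0.4cm}
Then $g$, which is four times the Gram matrix of the Jacobian, is continuous and positive definite on $\Theta$, and $h(p_\theta,p_{\theta'})$ is within constant factors of $|\theta-\theta'|$.
The full multinomial model, including its boundary, satisfies the assumptions in stereographic coordinates for $\sqrt p$.
Constants $K$ may now depend on the model.

We first consider a Gaussian problem.
Let $\phi_s$ be the density of the centered normal law on $\R^d$ with covariance $s^{-1}$ times the identity.
Let $u$ have a compactly supported prior $\nu$, and let $x$ and $y$ be conditionally independent with densities $\phi_r(x-u)$ and $\phi_1(y-u)$, where $r\ge1$.
Let $G_r(\nu)$ be their mutual information.
Let $I_s(\nu)$ be the mutual information between $u$ and an observation of precision $s$, and let $\mmse_s(\nu)$ be the minimum mean squared error of estimating $u$ from it.
As in \eqref{basic}, $G_r=I_1-(I_{r+1}-I_r)$.
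The formula $\dd I_s/\dd s=\mmse_s/2$ of Guo, Shamai, and Verd\'u (2005) gives
\begin{equation}
\tfrac12\mmse_{r+1}\le I_{r+1}-I_r\le\tfrac12\mmse_r. \label{mmse}
\end{equation}
For a closed parallelepiped $Q$ with volume $|Q|$ and inradius $R(Q)$, put
\[
C(Q)=\log|Q|-\frac d2\log(2\pi e),\qquad A_r(Q)=\sup_{\nu(Q)=1}G_r(\nu),
\]
and define
\[
\Delta_d(r):=\sup_Q\,\{C(Q)-A_r(Q)\}.
\]
A measure is called translation bounded if the masses of unit balls are bounded.

\head{Lemma 2}
The following hold as $R=R(Q)\to\infty$.
\begin{itemize}
\item[1)] Let $q$ be the density proportional to $\exp\{-\dist(\cdot,Q)/\sqrt R\}$, and put $\zeta=-\log(|Q|q)\ge0$.
For every prior $\nu$ on $Q$, we have $C(Q)-I_1(\nu)+\E\zeta(y)=D(\nu*\phi_1\|q)$, and hence
\begin{equation}
C(Q)-G_r(\nu)+\E\zeta(y)=D(\nu*\phi_1\|q)+I_{r+1}(\nu)-I_r(\nu). \label{split}
\end{equation}
Moreover, $\sup_\nu\E\zeta(y)\to0$ and $\|q-1_Q/|Q|\|_1\to0$.
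\item[2)] Let $\mu$ be translation bounded with $\mu(Q)/|Q|\to1$, let $\mu_Q$ be its normalized restriction to $Q$, and put $f_s=\mu*\phi_s$.
Then $|Q|^{-1}\int_Qf_s\to1$ and
\[
I_s(\mu_Q)=C(Q)+\frac d2\log s-\frac1{|Q|}\int_Qf_s\log f_s+o(1).
\]
\item[3)] $C(Q)-A_r(Q)\to\Delta_d(r)$, and $0\le\Delta_d(r)\le(d/2)\log(1+1/r)$.
\end{itemize}

\head{Proof}
1) The identity follows because $I_1(\nu)+(d/2)\log(2\pi e)$ is the differential entropy of $\nu*\phi_1$.
By convexity, the $t$-neighborhood of $Q$ has volume at most $(1+t/R)^d|Q|$.
So the normalizing constant of $q$ lies between $|Q|$ and $|Q|\int_0^\infty e^{-t}(1+t/\sqrt R)^d\dd t$.
Since $\E\,\dist(y,Q)\le\sqrt d$, both limits follow.

2) The bounded functions $\tilde f=(1_Q\mu)*\phi_s$ and $1_Qf_s$ differ by at most a constant times $e^{-\dist(\cdot,\partial Q)}$.
The $t$-neighborhood of $\partial Q$ has volume at most $\{(1+t/R)^d-(1-t/R)_+^d\}|Q|$, so $\int e^{-\dist(z,\partial Q)/2}\dd z=o(|Q|)$.
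Since $v\log v$ is $1/2$-H\"older on bounded intervals, $\int\tilde f\log\tilde f=\int_Qf_s\log f_s+o(|Q|)$.
Likewise, $\mu(Q)=\int\tilde f=\int_Qf_s+o(|Q|)$.
It remains to note that $\mu_Q*\phi_s$ has differential entropy $\log\mu(Q)-\mu(Q)^{-1}\int\tilde f\log\tilde f$.

3) Fix $Q_0$ and tile $\R^d$ by its translates.
At most $(1+o(1))|Q|/|Q_0|$ tiles meet $Q$.
By \eqref{cell}, which also holds here, $A_r(Q)\le A_r(Q_0)+\log(|Q|/|Q_0|)+o(1)$.
Thus $C(Q)-A_r(Q)$ converges to its supremum.
The two bounds follow from 1), and from 2) with Lebesgue measure. \qed

\vspace{0.4cm}
From now on, $M\to\infty$ and $N/M\to r\in[1,\infty)$.

\head{Lemma 3}
\begin{itemize}
\item[1)] Fix $L>0$ and a compact subset $\Theta'$ of the interior of $\Theta$.
For $\theta_0\in\Theta'$ and a prior $w$ on $\theta_0+[0,L/\sqrt M]^d$, let $\nu$ be the law of $u=\sqrt Mg(\theta_0)^{1/2}(\theta-\theta_0)$.
Then $I_{x,y}(w)-G_r(\nu)\to0$ and $I_{\theta,y}(w)-I_1(\nu)\to0$, uniformly in $\theta_0$ and $w$.
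If $w$ is $J$ conditioned on the cube, $\nu$ may be replaced by the uniform law on the image of the cube.
\item[2)] For priors on the intersection of $\Theta$ with any cube of side $M^{-1/2}$, we have $I_{x,y}\le I_{\theta,y}\le K$.
\end{itemize}

\head{Proof}
1) By passing to subsequences, we may assume that $\theta_0$ converges and that $\nu\to\nu_\infty$ weakly.
Consider $n$ trials with $n/M\to s$, and let $\ell_u$ be the likelihood ratio of $\theta$ against $\theta_0$.
Because the alphabet is finite, Taylor expansion gives, under $\theta_0$ and uniformly in $u$,
\[
\log\ell_u=\sqrt s\langle u,Z_n\rangle-s|u|^2/2+o_P(1),\qquad nD(p_\theta\|p_{\theta_0})=s|u|^2/2+o(1),
\]
where $Z_n$ is asymptotically standard normal.
Also, $\E_{\theta_0}\ell_u^2=\{1+O(1/M)\}^n$ is bounded.
Thus $\bar\ell=\int\ell_u\dd\nu$ converges in law and is bounded in $L^2$.
The information about $\theta$ in the $n$ trials is $\int nD(p_\theta\|p_{\theta_0})\dd w-\E_{\theta_0}\bar\ell\log\bar\ell$, which therefore tends to $I_s(\nu_\infty)$.
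The same representation shows that $I_s$ is weakly continuous for priors on a compact set.
Now take $s=1,r,r+1$ and use \eqref{basic}.
In the last assertion, the two laws have the same weak limit.

2) Take $\theta_0$ in the set and put $p'(i)=\{Mp_{\theta_0}(i)+1\}/(M+k)$.
Then $|p_\theta(i)-p'(i)|\le K\sqrt{p'(i)/M}$ on the set.
Bounding $D$ by the $\chi^2$ divergence gives $I_{\theta,y}\le M\sup_\theta D(p_\theta\|p')\le K$. \qed

\head{Theorem 2}
Let $\hat w_M$ be minimum information priors.
\begin{itemize}
\item[1)] $I_{x,y}(\hat w_M)=C_M-\Delta_d(r)+o(1)$, whereas $I_{x,y}(J)\le C_M-(d/2)\log(1+1/r)+o(1)$.
\item[2)] $\hat w_M$ converges weakly to $J$.
\item[3)] $I_{\theta,y|x}(\hat w_M)\le\Delta_d(r)+o(1)$, whereas $\max_wI_{\theta,y|x}(w)\ge(d/2)\log(1+1/r)-o(1)$.
\end{itemize}

\head{Proof}
Divide $\R^d$ into half-open cubes of side $L/\sqrt M$.
Call a cube $c$ good if its lower corner $\theta_c$ lies in $\Theta$ at distance at least $1/L$ from $\partial\Theta$.
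Let $L=L_M\to\infty$ so slowly that $L^2/\sqrt M\to0$ and that the errors in Lemma 3~1) tend to zero uniformly over good cubes.
Put $J_c=J(c)$ and $Q_c=g(\theta_c)^{1/2}[0,L]^d$.
Uniformly over good cubes, $R(Q_c)\to\infty$ and $|Q_c|=(1+o(1))M^{d/2}VJ_c$.
By Lemma 2,
\begin{equation}
C(Q_c)=C_M+\log J_c+o(1),\qquad A_r(Q_c)=C_M-\Delta_d(r)+\log J_c+o(1). \label{Ac}
\end{equation}

The remainder $\Theta_0$ of $\Theta$ lies within $2/L$ of the compact null set $\partial\Theta$.
Hence $J(\Theta_0)\to0$, and $\Theta_0$ is covered by $o(M^{d/2})$ cubes of side $M^{-1/2}$.
We use Lemma 3~2) and the inequality $I_{\theta,y}\le H(c)+I_{\theta,y|c}$ for this covering.
They give a positive sequence $\ep_M\to0$ such that every prior on $\Theta_0$ has
\begin{equation}
I_{x,y}\le I_{\theta,y}\le C_M-\Delta_d(r)+\log\ep_M. \label{bad}
\end{equation}

1) Partition $\Theta$ into $\Theta_0$ and the good cubes.
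For a prior $w$, let $(w_c)$ be the vector of masses of the parts.
For a good cube with $w_c>0$, let $\nu_c$ be the image in $Q_c$ of the conditional prior, and put $e_c=A_r(Q_c)-G_r(\nu_c)\ge0$.
Let $J'$ be the probability vector proportional to $(\ep_M,(J_c))$; its normalizing constant tends to $1$.
By \eqref{cell}, \eqref{Ac}, and \eqref{bad}, uniformly in $w$,
\begin{equation}
I_{x,y}(w)\le C_M-\Delta_d(r)-D((w_c)\|J')-\sum_{c\ \rm good}w_ce_c+o(1). \label{upper}
\end{equation}
For $w=J$, Lemmas 2 and 3 allow us to replace every $e_c$ by $(d/2)\log(1+1/r)-\Delta_d(r)$.
This proves both upper bounds.

For the lower bound, shrink each good cube about its center to side $(L-2\sqrt L)/\sqrt M$.
The relations \eqref{Ac} also hold for the shrunken cubes.
Give them masses proportional to $J_c$, with conditional priors whose images attain $A_r$.
Then $H(c)+I_{x,y|c}=C_M-\Delta_d(r)+o(1)$.

Let $\hat\theta$ minimize $h(y/M,p_\theta)$, and put $\rho=\sqrt M|\hat\theta-\theta|$, so that $\E\rho^2\le K$.
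Let $\Gamma\in\Z^d$ be the difference between the grid indices of $\hat\theta$ and $\theta$.
We have $|\Gamma|\le\rho/L+\sqrt d$, and $\Gamma=0$ if $\rho<\sqrt L$.
Thus $\E|\Gamma|^2\le K/L$.
For every $a>0$,
\[
H(c|y)\le H(\Gamma)\le a\,\E|\Gamma|^2+\log\sum_{z\in\Z^d}e^{-a|z|^2}.
\]
Hence $H(c|y)\to0$, and similarly $H(c|x)\to0$.
The lower bound follows from \eqref{cell}.

2) By 1), \eqref{upper}, and Pinsker's inequality, $w=\hat w_M$ satisfies
\begin{equation}
\sum_{c\ \rm good}|w_c-J_c|\to0,\qquad\sum_{c\ \rm good}w_ce_c\to0. \label{stable}
\end{equation}
The first relation implies weak convergence.

3) By Lemma 2~1), $I_1(\nu_c)\le C(Q_c)+o(1)$.
The argument for \eqref{upper} therefore gives $I_{\theta,y}(w)\le C_M+o(1)$ uniformly in $w$, and the first claim follows from \eqref{basic} and 1).
For the second, apply Lemmas 2~2) and 3~1) to $J$ conditioned on one good cube. \qed

\vspace{0.4cm}
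We next compare the two constants in Theorem 2.

\head{Theorem 3}
\begin{itemize}
\item[1)] $\Delta_d(r)<(d/2)\log(1+1/r)$ for all $d$ and $r$.
Consequently, no prior independent of $M$ attains the maximum up to $o(1)$.
\item[2)] $\Delta_d(1)\sim\sqrt{d/\pi}$ as $d\to\infty$.
\end{itemize}

\head{Proof}
1) Apply Lemma 2 to $\mu=(1+\cos2\pi\omega u_1)\dd u$.
Here $f_s=1+\alpha_s\cos2\pi\omega u_1$ with $\alpha_s=e^{-2\pi^2\omega^2/s}$.
Thus
\[
\Delta_d(r)\le\frac d2\log\Bigl(1+\frac1r\Bigr)+\Psi(\alpha_1)+\Psi(\alpha_r)-\Psi(\alpha_{r+1}),
\]
where $\Psi(\alpha)=\int_0^1(1+\alpha\cos2\pi v)\log(1+\alpha\cos2\pi v)\dd v\sim\alpha^2/4$ as $\alpha\to0$.
For large $\omega$, $\Psi(\alpha_{r+1})$ exceeds $\Psi(\alpha_1)+\Psi(\alpha_r)$.
A fixed prior attaining the maximum up to $o(1)$ would satisfy \eqref{stable} and hence equal $J$, which is now excluded.

2) Write $y=u+Z$ and $W=(|Z|^2-d)/2$.
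Then $W/\sqrt d$ has variance $1/2$ and converges in law to a centered normal variable $W_\infty$, with $\E|W_\infty|=1/\sqrt\pi$.

For the upper bound, let $\nu$ be uniform on $n=\lfloor e^{C(Q)}\rfloor$ independent uniform points $u_1,\dots,u_n$ of a large $Q$.
By \eqref{cell}, $G_1(\nu)\ge\log n-2H(u|y)$.
By Jensen's inequality over $u_2,\dots,u_n$, the mean of $H(u|y)$ is
\[
\E\log\Bigl\{1+\sum_{j\ge2}\frac{\phi_1(u_1+Z-u_j)}{\phi_1(Z)}\Bigr\}\le\E\log(1+e^W)\le\log2+\tfrac12\E|W|.
\]
Hence $\Delta_d(1)\le\E|W|+2\log2\sim\sqrt{d/\pi}$.

For the lower bound, choose for each $d$ a set $Q$ and a prior $\nu$ with $\E\zeta(y)\le1$ and $C(Q)-G_1(\nu)\le\Delta_d(1)+1$.
Put
\[
T_1=\log\frac{p_\nu(y)}{q(y)},\qquad T_2=\log\frac{p(x|u)}{p_\nu(x|y)},\qquad i=\log\frac{p(x,y|u)}{p_\nu(x,y)}.
\]
Then $W+i-C(Q)=\zeta(y)-T_1+T_2$.
By \eqref{split}, the nonnegative numbers $\E T_1$ and $\E T_2$ have sum at most $\Delta_d(1)+2$.
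Since $\E e^{-T_j}\le1$, we have $\E|T_j|\le\E T_j+2$.
Therefore
\begin{equation}
\E|W+i-C(Q)|\le\Delta_d(1)+7. \label{abs}
\end{equation}

We show that $i$ is nearly a function of $u$.
In terms of the standard normal vector $Z'=(x+y-2u)/\sqrt2$,
\[
i=-\log\int\exp\{\sqrt2\langle Z',v-u\rangle-|v-u|^2\}\,\dd\nu(v).
\]
Let $i'$ be the same expression with the integral restricted to $|v-u|\le d^{3/8}$.
Then $1-e^{i-i'}$ is the posterior probability of $|v-u|>d^{3/8}$.
By \eqref{mmse} and the upper bound just proved, its mean is at most $2d^{-3/4}\mmse_2\le4d^{-3/4}\E T_2\to0$.
So $i'-i\to0$ in probability.
Given $u$, $i'$ is $\sqrt2d^{3/8}$-Lipschitz in $Z'$, and its variance is at most $2d^{3/4}$ by the Gaussian Poincar\'e inequality.
Thus $i=\E[i'|u]+o_P(\sqrt d)$.

Since $W$ is independent of $u$, \eqref{abs} implies, for every $a>0$,
\[
\liminf_{d\to\infty}\frac{\Delta_d(1)}{\sqrt d}\ge\liminf_{d\to\infty}\inf_{b\in\R}\E\min\Bigl\{\Bigl|\frac W{\sqrt d}+b\Bigr|,a\Bigr\}=\E\min\{|W_\infty|,a\}.
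\]
The equality holds because weak convergence is uniform over uniformly bounded $1$-Lipschitz functions, and $W_\infty$ is symmetric and unimodal.
Now let $a\to\infty$. \qed

\section{\normalsize Local limits and crystallization}

The gain over the Jeffreys prior is invisible in the weak limit, so we magnify the prior around a random point.
Draw $\vartheta$ from $J$, and let $\xi_M$ be the image of the measure $M^{d/2}V\hat w_M$ under
\[
\theta\longmapsto\sqrt M\,g(\vartheta)^{1/2}(\theta-\vartheta).
\]
A limit in law of a subsequence of $\xi_M$, in the vague topology, is called a local limit.
The same construction applied to $J$ would give Lebesgue measure.

We write $\xi(\psi)=\int\psi\,\dd\xi$.
Random measures whose means are bounded by Lebesgue measure form a tight family, and their limits in law satisfy the same bound.
Along a convergent sequence of such measures, $\xi(\psi)$ converges in law for every continuous integrable $\psi$, as is seen by truncation.

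\head{Lemma 4}
Local limits exist.
Every local limit $\xi$ is stationary, has mean bounded by Lebesgue measure, and satisfies
\begin{equation}
\E|\xi(\phi_1)-1|\le\sqrt{2\Delta_d(r)}. \label{flat}
\end{equation}
If $B$ and $B'$ are open sets at distance $t>0$ contained in a ball of radius $\rho$, then
\begin{equation}
\E\min\{\xi(B),\xi(B')\}\le8(2\pi)^{d/2}t^{-2}e^{(r+1)\rho^2/2}\Delta_d(r). \label{apart}
\end{equation}

\head{Proof}
We use the notation of the proof of Theorem 2 with $w=\hat w_M$.
By \eqref{stable}, there are $\delta_M\to0$ such that the good cubes with $|w_c/J_c-1|\le\delta_M$ and $e_c\le\delta_M$ have total $J$-mass tending to $1$.
Draw one of them with probability proportional to $J_c$, draw $U$ uniformly from $Q_c$, and put $\xi'_M=|Q_c|\,\nu_c(\cdot+U)$.
Its mean is bounded by Lebesgue measure.
A fixed translation changes its law by $o(1)$ in total variation, so its limits are stationary.

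We can couple $(c,U)$ with $\vartheta$ so that, with probability tending to $1$, $U$ is the image of $\vartheta\in c$ and $\dist(U,\partial Q_c)\ge\sqrt L$.
On that event and on a fixed ball, $\xi_M$ is obtained from $\xi'_M$ by a linear map tending to the identity and a factor tending to $1$.
Hence the two sequences have the same limits.

For the selected cubes, both $D(\nu_c*\phi_1\|q)$ and $I_{r+1}(\nu_c)-I_r(\nu_c)$ are at most $\Delta_d(r)+o(1)$, by \eqref{split}.
Pinsker's inequality gives
\[
\E\bigl[\,|\xi'_M(\phi_1)-1|\bigm|c\,\bigr]\le\bigl\|\nu_c*\phi_1-1_{Q_c}/|Q_c|\bigr\|_1\le\sqrt{2\Delta_d(r)}+o(1),
\]
and \eqref{flat} follows from Fatou's lemma.
By \eqref{mmse},
\[
\E\Bigl[\,\inf_z\int|u-z|^2\phi_{r+1}(u)\,\dd\xi'_M(u)\Bigm|c\,\Bigr]\le\mmse_{r+1}(\nu_c)\le2\Delta_d(r)+o(1).
\]
By stationarity of $\xi$, we may assume that the ball is centered at $0$.
Every $z$ is at distance at least $t/2$ from $B$ or from $B'$.
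So the infimum is at least $(t^2/4)(2\pi)^{-d/2}e^{-(r+1)\rho^2/2}\min\{\xi'_M(B),\xi'_M(B')\}$.
Masses of open sets are vaguely lower semicontinuous, which proves \eqref{apart}. \qed

\vspace{0.4cm}
Thus a local limit must be nearly flat after smoothing, while its mass must be concentrated at well-separated places.
The exact form of these two requirements is as follows.

Put $\hat\psi(\omega)=\int\psi(u)e^{-2\pi\mathrm i\langle u,\omega\rangle}\dd u$.
A translation bounded measure $\mu\ge0$ is called a cubature rule of bandwidth $b$ if $\mu(\psi)=\int\psi\,\dd u$ for every Schwartz function $\psi$ such that $\hat\psi$ is supported in $\{|\omega|<b\}$.
It has separation $a$ if distinct points of its support, called nodes, are at distance at least $a$.
The dilation $\mu^{[t]}(B)=t^d\mu(B/t)$ has separation $ta$ and bandwidth $b/t$.
Define
\[
\gamma_d:=\sup\{ab\mid\text{some cubature rule on $\R^d$ has separation $a$ and bandwidth $b$}\}.
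\]
By Poisson summation, the counting measure of a lattice of covolume $1$ is a cubature rule whose bandwidth is the minimal length of the dual lattice.
Hence $\gamma_d\ge1$, $\gamma_8\ge2$, and $\gamma_{24}\ge4$.
For lattices, the product $ab$ was studied by Berg\'e and Martinet (1989).

There is a nonnegative test function of any given bandwidth that is at least $1$ on the unit cube.
Its translates show that the cubature rules with given $a$ and $b$ are uniformly translation bounded.
They therefore form a vaguely compact, translation invariant set.
It follows that $\gamma_d<\infty$, since otherwise suitable translates of rules of bandwidth $1$ would converge to the zero measure.
Integrating $\mu*\psi=\int\psi$ over $Q$ shows that $\mu(Q)/|Q|\to1$ as $R(Q)\to\infty$.

We use the following result of Viazovska (2017) for $(d,\gamma)=(8,2)$ and of Cohn et al.\ (2017) for $(d,\gamma)=(24,4)$.
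There is a real radial Schwartz function $F$ on $\R^d$ such that
\begin{equation}
F(0)=\hat F(0)=1,\qquad\hat F\ge0,\qquad F(u)\le0\ \text{ for }|u|^2\ge\gamma, \label{magic}
\end{equation}
and the last inequality is strict unless $|u|^2$ is an even integer.
We also use the fact that $E_8$ and the Leech lattice are, up to isometry, the only even unimodular lattices in these dimensions whose nonzero vectors have squared length at least $\gamma$; see Conway and Sloane (1999).

\head{Lemma 5}
Let $(d,\gamma)=(1,1)$, $(8,2)$, or $(24,4)$.
Suppose that a stationary random measure $\xi$ is almost surely a cubature rule with separation and bandwidth $\sqrt\gamma$.
Then $\xi$ is almost surely the counting measure of an isometric copy of $\Z$, $E_8$, or the Leech lattice, respectively.
Moreover, $\gamma_d=\gamma$.

\head{Proof}
Let $d=1$.
The functions $F_0(u)=\{\sin(\pi u)/(\pi u)\}^2$ and $F_1(u)=F_0(u)/(1-u^2)$ have Fourier transforms supported in $[-1,1]$, and both have integral $1$ by Poisson summation.
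The rule is exact for all their translates.
To see this, approximate $F_j(u)$ by $F_j((1-2\ep)u)\chi(\ep u)$, where $\chi$ is a test function of bandwidth $1$ with $\chi(0)=1$, and use dominated convergence.
Centering $F_0$ at a node shows that its mass is at most $1$, and centering $F_1$ there shows that it is at least $1$.
Equality for $F_0$ forces all distances between nodes to be integers.
Centering $F_0$ at any point of this copy of $\Z$ shows that the point is a node.

Let $d=8$ or $24$.
The mean of $\xi$ is Lebesgue measure.
Define the reduced second moment measure by
\[
\kappa(\Phi)=\E\int_{[0,1)^d}\int_{\R^d}\Phi(v-u)\,\dd\xi(v)\,\dd\xi(u).
\]
Then $\kappa=\alpha\delta_0+\kappa'$, where $\alpha=\E\sum_{u\in[0,1)^d}\xi(\{u\})^2$ and $\kappa'$ is supported in $\{|u|^2\ge\gamma\}$.
The covariance measure $\kappa-\dd u$ is positive definite.
By the Bochner--Schwartz theorem, its Fourier transform is a tempered measure $\sigma\ge0$, and $\mathrm{Var}\,\xi(\psi)=\int|\hat\psi|^2\dd\sigma$.
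Exactness of the rule shows that $\sigma$ is also supported in $\{|\omega|^2\ge\gamma\}$.
For even Schwartz functions $\Phi$, we have $\alpha\Phi(0)+\kappa'(\Phi)=\hat\Phi(0)+\sigma(\hat\Phi)$.
Taking $\Phi=F$ and $\Phi=\hat F$ and using \eqref{magic},
\[
\alpha-1=\sigma(\hat F)-\kappa'(F)\ge0,\qquad\alpha-1=\sigma(F)-\kappa'(\hat F)\le0.
\]
Hence $\alpha=1$ and $\kappa'(F)=0$.
Almost surely, all squared distances between nodes are even integers.

By polarization, the differences from one node $u_0$ have integer inner products, so they generate an even lattice $\Lambda$.
It has full rank because $\xi(Q)/|Q|\to1$.
Its covolume is at least $1$ because its Gram determinant is a positive integer.
Averaging over large cubes, we see that the mean number $\rho$ of nodes in $[0,1)^d$ is at most $1$.
Therefore
\[
\E\sum_{\text{nodes }u\in[0,1)^d}\{\xi(\{u\})-1\}^2=\alpha-2+\rho\le0.
\]
So all masses equal $1$, the nodes have density $1$, and $\Lambda$ is unimodular.
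The counting measure of $u_0+\Lambda$ is then a cubature rule of bandwidth $\sqrt2$ that dominates $\xi$.
Testing with nonnegative functions shows that it equals $\xi$.
The characterization quoted above identifies $\Lambda$.

Finally, if $\gamma_d>\gamma$, the set of rules with bandwidth $\sqrt\gamma$ and some fixed separation $a>\sqrt\gamma$ is nonempty.
By compactness, averaging over translations gives a stationary law on it.
This contradicts the first assertion. \qed

\vspace{0.4cm}
Put $\tau=\tau_r=\{r/(32\pi^2)\}^{1/4}$, so that $4\pi^2\tau^2=\pi\sqrt{r/2}$.

\head{Theorem 4}
For each $r$, let $\xi_r$ be any local limit of minimum information priors with $N/M\to r$.
\begin{itemize}
\item[1)] For every $d$, $\displaystyle\lim_{r\to\infty}r^{-1/2}\log\Delta_d(r)=-\pi\gamma_d/\sqrt2$.
\item[2)] The family $\xi_r^{[\tau_r]}$ is tight.
Every limit in law as $r\to\infty$ is almost surely a cubature rule with separation and bandwidth $\sqrt{\gamma_d}$.
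\item[3)] For $d=1,8,24$, we have $\gamma_d=1,2,4$, and every such limit is almost surely the counting measure of an isometric copy of $\Z$, $E_8$, or the Leech lattice, respectively.
\end{itemize}

\head{Proof}
We first bound $\Delta_d(r)$ from above.
Let $0<\beta<\beta'<\sqrt{\gamma_d}$, and let $\mu_0$ be a cubature rule with separation and bandwidth $\beta'$.
We apply Lemma 2~2) to $\mu=\mu_0^{[1/\tau]}$, for which $f_1(z)=(\mu_0*\phi_{1/\tau^2})(\tau z)$.
Split the Fourier transform $e^{-2\pi^2\tau^2|\omega|^2}$ of $\phi_{1/\tau^2}$ by a fixed smooth cutoff that equals $1$ for $|\omega|\le\beta$ and is supported in $\{|\omega|<\beta'\}$.
The first part is integrated exactly by $\mu_0$ and contributes $1$.
Each Schwartz seminorm of the second part is at most $\tau^{O(1)}e^{-2\pi^2\beta^2\tau^2}$, and hence so is $\sup|f_1-1|$.
Since $v\log v\le(v-1)+(v-1)^2$,
\[
\limsup_{R(Q)\to\infty}\{C(Q)-I_1(\mu_Q)\}\le\tau^{O(1)}e^{-4\pi^2\beta^2\tau^2}.
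\]
Next, estimate $u$ by the node nearest to $x=u+Z/\sqrt r$.
The error is at most $2|Z|/\sqrt r$.
It vanishes unless $|Z|/\sqrt r\ge\beta/(2\tau)$, that is, unless $|Z|^2/2\ge4\pi^2\beta^2\tau^2$.
By \eqref{mmse}, $I_{r+1}(\mu_Q)-I_r(\mu_Q)$ obeys the same bound as above.
Letting $\beta\uparrow\sqrt{\gamma_d}$, we obtain
\begin{equation}
\limsup_{r\to\infty}\tau^{-2}\log\Delta_d(r)\le-4\pi^2\gamma_d. \label{ach}
\end{equation}

Conversely, suppose that, for some $\beta>0$ and along some sequence $r\to\infty$,
\begin{equation}
\limsup\tau^{-2}\log\Delta_d(r)\le-4\pi^2\beta^2. \label{hyp}
\end{equation}
The measures $\tilde\xi_r=\xi_r^{[\tau]}$ are stationary with means bounded by Lebesgue measure, so they are tight.
Let $\xi$ be any limit along a subsequence.
We claim that $\xi$ is almost surely a cubature rule with separation and bandwidth $\beta$.

Let $\psi$ be a Schwartz function with $\hat\psi$ supported in $\{|\omega|\le\beta_1\}$, where $\beta_1<\beta$.
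Define $\eta$ by $\hat\eta(\omega)=\hat\psi(\omega)e^{2\pi^2\tau^2|\omega|^2}$.
Then $\psi=\eta*\phi_{1/\tau^2}$ and $\int\eta=\int\psi$.
Bounding derivatives of $\hat\eta$ gives $\|\eta\|_1\le\tau^{O(1)}e^{2\pi^2\beta_1^2\tau^2}$.
Since $\tilde\xi_r(\phi_{1/\tau^2})=\xi_r(\phi_1)$, stationarity, \eqref{flat}, and \eqref{hyp} give
\[
\E\Bigl|\tilde\xi_r(\psi)-\int\psi\Bigr|\le\|\eta\|_1\sqrt{2\Delta_d(r)}\to0.
\]
Thus $\xi(\psi)=\int\psi$ almost surely.
Using the integer translates of one nonnegative $\psi$, we see that $\xi$ is translation bounded.
Using a countable dense family of test functions, we see that it is a cubature rule of bandwidth $\beta$.

Let $B$ and $B'$ be open balls at positive distance contained in a ball of radius $\rho<\beta/2$.
Applying \eqref{apart} to $B/\tau$ and $B'/\tau$ gives
\[
\E\min\{\tilde\xi_r(B),\tilde\xi_r(B')\}\le\tau^{O(1)}e^{16\pi^2\rho^2\tau^2}\Delta_d(r)\to0.
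\]
Hence, almost surely, $\min\{\xi(B),\xi(B')\}=0$ for all such pairs with rational centers and radii.
Two distinct support points at distance less than $\beta$ would violate this.
The claim is proved.

The claim shows that \eqref{hyp} implies $\beta^2\le\gamma_d$.
Together with \eqref{ach}, this proves 1).
The claim with $\beta=\sqrt{\gamma_d}$ proves 2).
The limits are stationary, so 3) follows from Lemma 5. \qed

\section{\normalsize Examples and discussions}

\noindent Example 1.\
For the binomial model with $\Theta=[0,1]$, we have $V=\pi$ and
\[
\max_wI_{x,y}(w)=\frac12\log\frac{\pi M}{2e}-\Delta_1(r)+o(1).
\]
Every minimum information prior has of the order of $\sqrt M$ atoms, and these priors converge weakly to the arcsine law.
In the limit described by Theorem 4, the mass gathers locally at equally weighted points with spacing $\{32\pi^2/(NM)\}^{1/4}$ in the coordinate $2\arcsin\sqrt\theta$. \qed

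\head{Example 2}
The saturated model for a $3\times3$ table has $d=8$, so its minimum information priors crystallize into $E_8$.
Their limiting Bayes risk is at most $\exp\{-(\sqrt2\pi+o(1))\sqrt r\}$ as $r\to\infty$.
The limiting minimax risk, which is the maximal latent information by Komaki (2011), is at least $4\log(1+1/r)$.
For a $5\times5$ table, $d=24$ and the crystal is the Leech lattice. \qed

\vspace{0.4cm}
These results explain the sense in which a minimum information prior represents a best case.
For large $r$, its points are dense enough that $y$ is distributed almost as under the Jeffreys prior, and sparse enough that $x$ almost identifies the true one.
The latent information is thereby made small at almost no cost in $I_{\theta,y}$.
The prior achieves this by asserting a fine structure that depends on the sample sizes.
Weak convergence to the Jeffreys prior is therefore not sufficient evidence that a prior is noninformative.

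Theorem 4 takes $M\to\infty$ before $r\to\infty$, and it concerns convergence of measures, so a lattice point may be the limit of a cluster of atoms.
We have not proved that local limits are exactly periodic for a fixed $r$, even when $d=1$.
Nor have we determined $\gamma_d$ outside $d=1,8,24$.
For $d=2$, the hexagonal lattice gives $\gamma_2\ge2/\sqrt3$, and we conjecture that it is the crystal formed in the trinomial model.

\vspace{0.4cm}
\begin{center}
References
\end{center}

{\small
\refset Abbott, M.~C. and Machta, B.~B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. {\it Journal of Statistical Physics}, {\bf 176}, 214--227.

\refset Akaike, H. (1983). On minimum information prior distributions. {\it Annals of the Institute of Statistical Mathematics}, {\bf 35}, 139--149.

\refset Berg\'e, A.-M. and Martinet, J. (1989). Sur un probl\`eme de dualit\'e li\'e aux sph\`eres en g\'eom\'etrie des nombres. {\it Journal of Number Theory}, {\bf 32}, 14--42.

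\refset Berger, J.~O., Bernardo, J.~M., and Mendoza, M. (1989). On priors that maximize expected information. {\it Recent Developments of Statistics and its Applications}, Freedom Academy, Seoul, 1--20.

\refset Bernardo, J.~M. (1979). Reference posterior distributions for Bayesian inference (with discussion). {\it Journal of the Royal Statistical Society} B, {\bf 41}, 113--147.

\refset Bialek, W., Nemenman, I., and Tishby, N. (2001). Predictability, complexity, and learning. {\it Neural Computation}, {\bf 13}, 2409--2463.

\refset Clarke, B.~S. and Barron, A.~R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. {\it Journal of Statistical Planning and Inference}, {\bf 41}, 37--60.

\refset Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I. {\it Annals of Mathematics}, {\bf 157}, 689--714.

\refset Cohn, H. and Gon\c{c}alves, F. (2019). An optimal uncertainty principle in twelve dimensions via modular forms. {\it Inventiones Mathematicae}, {\bf 217}, 799--831.

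\refset Cohn, H., Kumar, A., Miller, S.~D., Radchenko, D., and Viazovska, M. (2017). The sphere packing problem in dimension 24. {\it Annals of Mathematics}, {\bf 185}, 1017--1033.

\refset Conway, J.~H. and Sloane, N.~J.~A. (1999). {\it Sphere Packings, Lattices and Groups}, 3rd ed. Springer, New York.

\refset Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Transactions on Information Theory}, {\bf 51}, 1261--1282.

\refset Ingber, A., Zamir, R., and Feder, M. (2013). Finite-dimensional infinite constellations. {\it IEEE Transactions on Information Theory}, {\bf 59}, 1630--1656.

\refset Komaki, F. (2011). Bayesian predictive densities based on latent information priors. {\it Journal of Statistical Planning and Inference}, {\bf 141}, 3705--3715. arXiv:1009.5072.

\refset Komaki, F. (2012). Asymptotically minimax Bayesian predictive densities for multinomial models. {\it Electronic Journal of Statistics}, {\bf 6}, 934--957.

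\refset Ling, C., Luzzi, L., Belfiore, J.-C., and Stehl\'e, D. (2014). Semantically secure lattice codes for the Gaussian wiretap channel. {\it IEEE Transactions on Information Theory}, {\bf 60}, 6399--6416.

\refset Poltyrev, G. (1994). On coding without restrictions for the AWGN channel. {\it IEEE Transactions on Information Theory}, {\bf 40}, 409--417.

\refset Sweeting, T.~J., Datta, G.~S., and Ghosh, M. (2006). Nonsubjective priors via predictive relative entropy regret. {\it Annals of Statistics}, {\bf 34}, 441--468.

\refset Viazovska, M.~S. (2017). The sphere packing problem in dimension 8. {\it Annals of Mathematics}, {\bf 185}, 991--1015.
\par}

\end{document}
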